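\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ar}{\leftarrow}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\RF}{\mathit{RF}}
\newcommand{\GRF}{\mathit{GRF}}

\title{On First-Order Stable Models with Infinite Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Meng showed that the stable models of a function-free sentence in
normal form are first-order definable if the sentence has a finite complete
set of loops. We obtain first-order definability, for sentences of arbitrary
syntax, from a strictly weaker hypothesis: in every model, two kinds of paths
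through the instances of subformulas are finite. This hypothesis allows
infinite loops, even through disjunctive heads, and it covers programs that no
set of first-order loop formulas describes. When intensional atoms are
function-free, it has a decidable syntactic version that still strictly
extends the condition of Lee and Meng. For function-free nondisjunctive
programs, this version holds exactly when the program with extensional guards
inserted in its bodies is first-order definable. We also show that the stable
models of an arbitrary sentence are first-order definable if and only if some
member of an explicit sequence of formulas defines them.
\end{abstract}

\section{Introduction}

Loop formulas were invented by Lin and Zhao \cite{lin04} to translate ground
programs under the stable model semantics into propositional logic. They were
later defined for disjunctive programs \cite{lee03}, for propositional formulas
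\cite{fer06} and for programs with variables \cite{che06}. The stable models of
a first-order sentence $F$ are given by a second-order sentence $\sm[F]$
\cite{fer11}. In general $\sm[F]$ has no first-order equivalent, and one would
like to know when it has one.

Lee and Meng \cite[Proposition~5]{lee08} proved that finitely many loop formulas
suffice if $F$ is function-free, is in normal form and has a finite complete
set of loops. Their journal article \cite{lee11} derives this from a semantic
condition called boundedness. Lifschitz and Yang \cite{lif13} gave another
condition, under which completion suffices. In all these results, a model that
is not stable can be shown to be so by removing finitely many atoms. A
different class, the loop-separable programs of Chen, Lin, Zhang and Zhou
\cite{che11}, consists of nondisjunctive programs that are first-order
definable on finite structures. Necessary and sufficient conditions are known
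for nondisjunctive programs \cite{zho17} and for disjunctive programs without
default negation \cite{zha13}.

In this paper we show that the size of loops need not be restricted, even for
arbitrary sentences. It is enough to bound the length of certain paths without
repetitions. Consider a company whose group insurance plans come with basic or
full coverage. A plan is offered if it has a sponsor, a fully covered customer,
or a senior customer with basic coverage. This is expressed by the following
program $\Pi_1$, in which \textit{Member}, \textit{Senior} and
\textit{Sponsored} are input predicates.
\[
\begin{array}{rcl}
\mathit{Basic}(x,g)\lor\mathit{Full}(x,g)&\ar&\mathit{Member}(x,g)\land\mathit{Offered}(g)\\
\mathit{Offered}(g)&\ar&\mathit{Sponsored}(g)\\
\mathit{Offered}(g)&\ar&\mathit{Full}(x,g)\\
\mathit{Offered}(g)&\ar&\mathit{Basic}(x,g)\land\mathit{Senior}(x)
\end{array}
\]
For each plan there is a loop as large as the universe, and it contains both
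head atoms of the first rule. We will see that
\begin{itemize}
\item every stable model of $\Pi_1$ satisfies
$\forall g(\mathit{Offered}(g)\to\mathit{Sponsored}(g))$;
\item $\Pi_1$ together with all its first-order loop formulas does not entail
this sentence;
\item $\sm[\Pi_1]$ nevertheless has a first-order equivalent, and a decidable
test detects this.
\end{itemize}

The next section recalls the background. Section~\ref{sec:paths} defines
path-finite sentences, and Section~\ref{sec:ref} defines the refutation formulas
that take the place of loop formulas. Section~\ref{sec:red} contains the main
theorem, its decidable version, a converse for nondisjunctive programs with
guards, and a necessary and sufficient condition for arbitrary sentences. The
longer proofs are in the appendix.

\section{Review of Stable Models and Loop Formulas}\label{sec:review}

We follow \cite{fer11}. The signature is countable and may contain function
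constants. An expression is \emph{function-free} if it has no function
constants of positive arity. Formulas are built with
$\bot,\land,\lor,\to,\forall,\exists$, and $\neg G$ abbreviates $G\to\bot$.
A finite list $\mathbf p$ of predicate constants is \emph{intensional}, and the
others are \emph{extensional}. (In \cite{lee08} all predicate constants of $F$
are intensional.) We reserve the word \emph{atom} for formulas $p(\mathbf t)$
with $p$ in $\mathbf p$. The sentence $\sm[F]$ is
\[
F\land\neg\exists\mathbf u\,(\mathbf u<\mathbf p\land F^*(\mathbf u)).
\]
Here $\mathbf u<\mathbf p$ says that each $u_i$ is contained in $p_i$ and that
some inclusion is proper. The operation $*$ replaces $p_i(\mathbf t)$ with
$u_i(\mathbf t)$, leaves other atomic formulas unchanged, commutes with
$\land,\lor,\forall,\exists$, and turns $G\to H$ into
$(G^*\to H^*)\land(G\to H)$. The models of $\sm[F]$ are the \emph{stable models}
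of $F$. A program stands for the conjunction of the universal closures of its
rules, read as implications.

Let $I$ be an interpretation. A \emph{ground atom} is an expression
$p(\boldsymbol\xi)$ with $p$ intensional and $\boldsymbol\xi$ a tuple of elements
of $I$. By $\At(I)$ we denote the set of ground atoms true in $I$. Let
$U\subseteq\At(I)$. A formula $G$, with values for its free variables,
\emph{survives} $U$ if $G^*(\mathbf u)$ holds when $\mathbf u$ is interpreted by
$\At(I)\setminus U$. A formula that survives $U$ is true, and every true formula
survives $\emptyset$. The set $U$ is \emph{unfounded} if $F$ survives $U$. Thus a
model of $F$ is stable iff it has no nonempty unfounded set; compare
\cite[Proposition~3]{lee08}.

The first-order loop formula of a nonempty finite set $Y$ of atoms says that no
set of true ground atoms obtained by instantiating $Y$ is unfounded. So a model
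of $F$ satisfies all loop formulas iff it has no nonempty \emph{finite}
unfounded set.

An occurrence of a subformula is \emph{even} or \emph{odd} according to the
number of antecedents containing it, and \emph{strictly positive} if that number
is $0$. A formula is \emph{negative} if no atom occurs in it strictly positively.
Let $F$ be rectified, that is, let its quantifiers bind distinct variables. An
atom $A$ \emph{depends} on an atom $B$ if, for some strictly positive implication
$G\to H$ in $F$, $A$ is strictly positive in $H$, and $B$ has an occurrence that
is even in $G$ and lies in no negative subformula of $G$. The \emph{dependency
graph} w.r.t.\ $I$ has an edge from the value of $A$ to the value of $B$ under
each assignment. The sentence $F$ is \emph{bounded} w.r.t.\ $I$ if no walk
through true ground atoms in this graph visits infinitely many of them.

First-order loops are the nonempty finite strongly connected sets of the
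analogous graph on atoms with variables. A set of loops is \emph{complete} if
every loop is a substitution instance of one of its members. The result that we
improve is the following.

\begin{prop}[{\cite[Proposition~5 and Lemma~5]{lee08}, \cite[Section~5]{lee11}}]
\label{prop:lm}
Let $F$ be a rectified function-free sentence in normal form that has a finite
complete set of loops. Then $F$ is bounded w.r.t.\ every interpretation, and
$\sm[F]$ is equivalent to the conjunction of $F$ and finitely many loop formulas.
\end{prop}

Normal form is understood as in \cite{lee11}: the arguments of each strictly
positive atom are distinct variables.\footnote{It is not enough to forbid object
constants there, as in \cite{lee08}. The program $p(x,x)\ar q(y)$,
$q(y)\ar p(a,b)$ has only singleton loops. Their loop formulas hold in the
one-element model with all atoms true, which is not stable.}

\section{Paths through Instances of Subformulas}\label{sec:paths}

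Throughout this section $F$ is any sentence and $I$ is a model of $F$.

\subsection{Clauses for Unfounded Sets}

An \emph{instance} is an occurrence of a subformula of $F$ together with values
for the free variables of that subformula. An instance $X$ is a \emph{child} of
an instance $G$ if its occurrence is an immediate subformula of the occurrence
of $G$, and the two assignments agree where both are defined. An instance may
have many parents, since it does not record the variables that are not free in
it. An instance of an atom \emph{denotes} a ground atom.

Let $S\subseteq\At(I)$. An instance is \emph{exposed} to $S$ if it is true in $I$
and is
\begin{itemize}
\item an atom denoting a member of $S$, or
\item a $\land$- or $\forall$-formula with an exposed child, or
\item a $\lor$- or $\exists$-formula all of whose true children are exposed, or
\item an implication with a true antecedent and an exposed consequent.
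\end{itemize}
Instances of negative formulas are never exposed. An instance is
\emph{$S$-active} if it is exposed to $S$ and is either $F$ or a child of an
$S$-active instance. \emph{Active} means $\At(I)$-active.

Even $\land$- and $\forall$-instances and odd $\lor$-, $\exists$- and
$\to$-instances are called \emph{conjunctive}. The other nonatomic instances are
\emph{disjunctive}. We treat the members of $S$ and the $S$-active instances as
propositional variables, and form clauses in the manner of Plaisted and
Greenbaum \cite{pla86}. A clause is a possibly infinite set of literals. The set
$\Cs(S)$ contains $\{F\}$ if $F$ is $S$-active. For each $S$-active $G$ it also
contains
\begin{itemize}
\item $\{\neg G,X\}$ for each $S$-active child $X$ of $G$, if $G$ is conjunctive;
\item $\{\neg G\}\cup\{X: X\text{ is an $S$-active child of }G\}$, if $G$ is
disjunctive;
\item $\{\neg G,\neg a\}$, if $G$ is an even instance of an atom and denotes $a$;
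\item $\{\neg G,a\}$, if $G$ is an odd instance of an atom and denotes $a$.
\end{itemize}
A \emph{solution} is a truth assignment that makes a literal of every clause
true. The variable $a$ should be read as ``$a\in U$.'' Call an instance
\emph{good} for $U$ if it is even and survives $U$, or is odd and does not
survive $U$.

\begin{lemma}\label{lem:clauses}
Let $U\subseteq S\subseteq\At(I)$.
\begin{itemize}
\item[(a)] A true instance that is not exposed to $S$ survives $U$.
\item[(b)] An $S$-active conjunctive (disjunctive) instance is good for $U$ iff
all (some) of its $S$-active children are good for $U$.
\item[(c)] $U$ is unfounded iff $U$ is the set of ground atoms true in some
solution of $\Cs(S)$. In particular, $\Cs(S)$ has a solution.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By induction; the atomic case is clear. For $\land$ and $\forall$, all
children are true and not exposed. For $\lor$ and $\exists$, some child is. For
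an implication, either the antecedent is false and so does not survive, or the
consequent is true and not exposed.

(b) Let $G$ be $S$-active. By (a), its true children that are not $S$-active
survive $U$. Hence for $\land$ and $\forall$, $G$ survives iff all its $S$-active
children do. For $\lor$ and $\exists$, the $S$-active children are the true ones,
and $G$ survives iff one of them does. An implication survives iff its
consequent, which is $S$-active, survives, or its antecedent is $S$-active and
does not survive. This proves (b) for even $G$. For odd $G$, negate both sides.

(c) If $U$ is unfounded, make true the members of $U$ and the instances good for
$U$. By (b) this is a solution. Conversely, take a solution whose true ground
atoms form $U$. By induction and (b), every instance that it makes true is good
for $U$. So $F$ survives $U$, by the clause $\{F\}$ or by (a). The last claim is
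the case $U=\emptyset$.
\end{proof}

\subsection{Path-Finite Sentences}

The vertices of the \emph{support graph} of $F$ w.r.t.\ $I$ are the members of
$\At(I)$ and the active instances. Among these vertices there is an edge
\begin{itemize}
\item[(s1)] from $a$ to each strictly positive instance denoting $a$;
\item[(s2)] from each strictly positive instance to each of its parents;
\item[(s3)] from each instance to each of its children that is not strictly
positive;
\item[(s4)] from each odd instance denoting $a$ to $a$.
\end{itemize}
A \emph{path} is a walk that repeats no vertex. A \emph{component} is a class of
$\At(I)$ under mutual reachability in the support graph.

An \emph{alternating path} in $\Cs(S)$ is a sequence $l_0,l_1,\dots$ of literals
with pairwise distinct variables such that $l_0\in S$ and, for each $i>0$, some
clause contains both $l_i$ and the complement of $l_{i-1}$. This is a variant,
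without repetitions, of a notion used to measure relevance in theorem proving
\cite{pla19}.

\begin{definition}
$F$ is \emph{path-finite} w.r.t.\ $I$ if
\begin{itemize}
\item[(P1)] the support graph has no infinite path, and
\item[(P2)] for every component $S$, there is no infinite alternating path in
$\Cs(S)$.
\end{itemize}
\end{definition}

We will use the following observation.
\begin{itemize}
\item[($\star$)] A stretch without ground atoms, in a walk of the support graph
or in an alternating path, has length bounded in terms of $F$.
\end{itemize}
Indeed, such a stretch first ascends and then descends in the syntax tree of $F$.
In the support graph, (s2) cannot follow (s3). In an alternating path, $\neg X$
is followed by a negated parent or an unnegated sibling of $X$, while an
unnegated nonatomic $X$ is followed by an unnegated child.

\begin{prop}\label{prop:bounded}
If a rectified sentence $F$ is bounded w.r.t.\ its model $I$, then $F$ is
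path-finite w.r.t.\ $I$.
\end{prop}

\begin{proof}
Let $a,b$ be consecutive ground atoms on a walk in the support graph. Between
them the walk ascends from an atom $A$ to a strictly positive implication, enters
its antecedent, and descends to an odd atom $B$. It passes only through exposed
instances, which are not negative. So $A$ depends on $B$. The free variables of
the implication keep their values along this stretch, and $F$ is rectified, so
one assignment gives $A$ the value $a$ and $B$ the value $b$. Thus $(a,b)$ is an
edge of the dependency graph.

Hence no walk in the support graph visits infinitely many ground atoms. With
($\star$) this gives (P1). It also shows that every component is finite, which
with ($\star$) gives (P2).
\end{proof}

\section{First-Order Refutation Formulas}\label{sec:ref}

Fix a set of clauses. A finite sequence $\pi$ of literals is \emph{$0$-refuted} if
it contains two complementary literals. It is \emph{$(d+1)$-refuted} if it is
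$0$-refuted, or if there is a clause $C$ such that $\pi l$ is $d$-refuted for every
$l\in C$. Two facts follow by induction on $d$. A $d$-refuted sequence is
$(d+1)$-refuted. A sequence whose members are all true in one solution is not
$d$-refuted.

For $\Cs(S)$ and fixed $d$, this notion is first-order. Each literal is given by a
\emph{label} $\lambda$ from a finite set (a sign together with a predicate or an
occurrence) and a tuple $\mathbf y$ of elements. Each clause is determined by an
instance, or by an instance and a child, so it too is named by a label $\kappa$
from a finite set and a tuple $\mathbf z$. Suppose that $S$ is defined by
first-order formulas, possibly with parameters. The definitions of
Section~\ref{sec:paths} are recursions on the syntax of $F$. So they yield
first-order formulas $\mathit{Cl}_\kappa(\mathbf z)$ and
$\mathit{In}_{\kappa\lambda}(\mathbf z,\mathbf y)$ saying that
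$(\kappa,\mathbf z)$ names a clause of $\Cs(S)$ and that $(\lambda,\mathbf y)$
belongs to it.

For a list $\pi$ of labelled tuples of variables, let $\mathit{Ref}_0(\pi)$ be the
disjunction of $\mathbf y=\mathbf y'$ over all members $(\lambda,\mathbf y)$,
$(\lambda',\mathbf y')$ of $\pi$ whose labels differ exactly in sign. Let
$\mathit{Ref}_{d+1}(\pi)$ be
\[
\mathit{Ref}_0(\pi)\lor\bigvee_\kappa\exists\mathbf z\Big(\mathit{Cl}_\kappa(\mathbf z)\land
\bigwedge_\lambda\forall\mathbf y\big(\mathit{In}_{\kappa\lambda}(\mathbf z,\mathbf y)\to
\mathit{Ref}_d(\pi,(\lambda,\mathbf y))\big)\Big),
\]
where $\mathbf z$ and $\mathbf y$ are new variables. Then $\mathit{Ref}_d(\pi)$
says that $\pi$ is $d$-refuted.

The edges of the support graph are first-order definable in the same way. For
$d\ge1$, so is the set $S_d(a)$ of ground atoms joined to $a$ in both directions
by paths with at most $d$ vertices. The following sentences can therefore be
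computed from $F$ and $d$.

\begin{definition}
The \emph{refutation formula} $\RF_d$ of $F$ is the first-order sentence saying
that every $a\in\At(I)$ is $d$-refuted in $\Cs(S_d(a))$. The \emph{global
refutation formula} $\GRF_d$ says that every $a\in\At(I)$ is $d$-refuted in
$\Cs(\At(I))$.
\end{definition}

\section{Reducibility to First-Order Formulas}\label{sec:red}

\subsection{The Main Theorem}

The theorem below allows function constants and needs no normal form. The set
$T$ holds background assumptions and may be empty.

\begin{theorem}\label{thm:main}
Let $F$ be a sentence and $T$ a set of sentences such that $F$ is path-finite
w.r.t.\ every model of $T\cup\{F\}$. Then there is $d\ge1$ such that, in all these
models, every path of the kinds in (P1) and (P2) has at most $d$ members. For
every such $d$,
\[
T\models\sm[F]\leftrightarrow F\land\RF_d .
\]
\end{theorem}

Under this hypothesis, a query holds in all stable models satisfying $T$ iff it
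follows from $T\cup\{F,\RF_d\}$ in first-order logic.

By Proposition~\ref{prop:bounded}, the theorem applies whenever $F$ is bounded
w.r.t.\ all models of $T\cup\{F\}$. This includes the sentences of
Proposition~\ref{prop:lm}. It includes the safe sentences of
\cite[Proposition~6]{lee08} as well. For these, let $T$ say that all arguments of
true atoms are values of object constants of $F$, which is a consequence of
$\sm[F]$ by that proposition.

The theorem also applies to the $\Gamma$-tight programs of \cite{lif13}, with $T$
consisting of $\Gamma$ and the completion. By Lemma~3 of that paper, in a model of
$T$ there is no infinite sequence of true atoms in which each occurs positively
and nonnegated in a true body of a rule for the previous one. Hence the support
graph has no infinite walk and all components are singletons.

The proof of the theorem rests on two lemmas. The first adapts to the support
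graph the passage from unfounded sets to loops in \cite{fer06,lee08}.

\begin{lemma}\label{lem:local}
If a model $I$ of $F$ satisfies (P1) and is not stable, then some component
contains a nonempty unfounded set.
\end{lemma}

\begin{proof}
Let $U$ be nonempty and unfounded. We claim that some $a\in U$ is reachable from
every member of $U$ that it reaches. Otherwise there are $a_0,a_1,\dots$ in $U$
such that $a_i$ reaches $a_{i+1}$ but not conversely. Choose a path from each
$a_i$ to $a_{i+1}$. If $j\ge i+2$, the $i$-th and $j$-th paths are disjoint, since
otherwise $a_{i+2}$ would reach $a_{i+1}$. Their concatenation is thus an infinite
walk that visits each vertex finitely often. Erasing its cycles leaves an
infinite path, contrary to (P1).

Let $R$ be the set of vertices reachable from $a$, and let $Z=U\cap R$. Then $Z$
contains $a$ and lies in the component of $a$. We show that $Z$ is unfounded,
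using Lemma~\ref{lem:clauses} with $S=\At(I)$.

First, every active strictly positive instance $G\notin R$ is good for $Z$. We use
induction. If $G$ denotes $b$, then $b\notin R$ by (s1). If $G$ is nonatomic, its
active strictly positive children are outside $R$ by (s2), and so are good for
$Z$. There is at least one such child, and if $G$ is conjunctive then all its
children are strictly positive. So Lemma~\ref{lem:clauses}(b) applies.

Second, let $G$ be an active instance that is strictly positive or belongs to $R$.
We show by induction that if $G$ is good for $U$, then it is good for $Z$. By the
first step we may assume $G\in R$. If $G$ is even and denotes $b$, then
$b\notin U$, so $b\notin Z$. If $G$ is odd and denotes $b$, then $b\in U$, and
$b\in R$ by (s4), so $b\in Z$. If $G$ is nonatomic, then by (s3) each active child
is strictly positive or belongs to $R$. The claim follows from the induction
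hypothesis and Lemma~\ref{lem:clauses}(b).

Thus $F$ survives $Z$ if it is active. If it is not, it survives $Z$ by
Lemma~\ref{lem:clauses}(a).
\end{proof}

For finite sets of finite clauses, the second lemma is a form of the completeness
of regular connection tableaux \cite{let94}. Its proof takes from Van Gelder
\cite{van99} the idea of building an autarky from a failed refutation. We need it
for infinite clauses, where propositional compactness is not available.

\begin{lemma}\label{lem:autarky}
Let $I$ be a model of $F$ and $a\in S\subseteq\At(I)$. Suppose that every
alternating path in $\Cs(S)$ starting at $a$ has at most $d$ members. Then $a$ is
true in some solution of $\Cs(S)$ iff $a$ is not $d$-refuted.
\end{lemma}

\begin{proof}
We noted ``only if'' in Section~\ref{sec:ref}. For the converse we prove the
following claim. Let $\pi=l_0,\dots,l_m$ be an alternating path with $l_0=a$ that
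is not $(d-m)$-refuted. Then there is a consistent set $\alpha$ of literals such
that
\begin{itemize}
\item[(i)] $l_m\in\alpha$, and $\alpha$ mentions no variable of
$l_0,\dots,l_{m-1}$;
\item[(ii)] every clause that mentions a variable of $\alpha$ contains a member of
$\alpha\cup\{l_0,\dots,l_{m-1}\}$.
\end{itemize}
We use induction on $d-m$, which is at least $1$. Let $\mathcal D$ be the set of
clauses that contain the complement of $l_m$ and no member of $\pi$. For each
$C\in\mathcal D$, choose $l_C\in C$ such that $\pi l_C$ is not $(d-m-1)$-refuted.
Neither $l_C$ nor its complement is in $\pi$, so $\pi l_C$ is an alternating path.
In particular, $\mathcal D$ is empty if $d-m=1$. The induction hypothesis gives a
set $\alpha_C$ for each $\pi l_C$.

Well-order $\mathcal D$. For each variable mentioned by some $\alpha_C$, take its
literal from the first $\alpha_C$ that mentions it. Let $\alpha$ consist of these
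literals and $l_m$. Then $\alpha$ is consistent and satisfies (i).

To check (ii), let $D$ be a clause that mentions a variable of $\alpha$ and contains
no member of $\pi$. Then $D$ mentions a variable of some $\alpha_C$. This is clear
unless the variable in question is that of $l_m$, and in that case
$D\in\mathcal D$ and $l_D\in D\cap\alpha_D$. Take the first such $C$. By (ii) for
$\alpha_C$, the clause $D$ contains a literal $l\in\alpha_C$. No earlier
$\alpha_{C'}$ mentions the variable of $l$, because $D$ mentions it. So
$l\in\alpha$, and the claim is proved.

Now let $m=0$. Take any solution of $\Cs(S)$, and change it on the variables of
$\alpha$ so that $\alpha$ becomes true. Clauses that mention these variables are
satisfied by (ii), and the other clauses are unaffected. We obtain a solution in
which $a$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the sequences of labels of finite paths in the support graphs of models
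of $T\cup\{F\}$. They form a finitely branching tree. Suppose that it has an
infinite branch. Introduce a tuple of new constants for each label on the branch,
and write first-order sentences saying that the resulting vertices are distinct
and that consecutive ones are joined by edges. By compactness these sentences are
consistent with $T\cup\{F\}$, contrary to (P1). By K\"onig's lemma the tree is
finite, so paths have at most $d_1$ vertices for some $d_1\ge1$.

The component of $a$ is then the definable set $S_{d_1}(a)$. So the same argument
applies to alternating paths, with the tuple of the first literal as a parameter,
and (P2) bounds their length as well.

Let $d$ be a common bound and $I$ a model of $T\cup\{F\}$. By
Lemma~\ref{lem:local}, $I$ is not stable iff some $a\in\At(I)$ belongs to an
unfounded subset of $S_d(a)$. By Lemma~\ref{lem:clauses}(c), this holds iff some
$a$ is true in a solution of $\Cs(S_d(a))$. By Lemma~\ref{lem:autarky}, this holds
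iff $I\not\models\RF_d$.
\end{proof}

\subsection{A Decidable Syntactic Condition}

Assume that the atoms of $F$ are function-free. A \emph{frame} is an infinite set
together with values for the object constants of $F$. Instances, children and
denotation make sense in a frame, although truth does not. In a frame we use the
set of all ground atoms in place of $\At(I)$. We call an instance exposed to $S$ if
it denotes a member of $S$ or has an exposed child other than an antecedent. The
remaining definitions of Section~\ref{sec:paths} are unchanged. We say that $F$ is
\emph{syntactically path-finite} if (P1) and (P2) hold in every frame.

\begin{theorem}\label{thm:dec}
For sentences $F$ whose atoms are function-free, the following hold.
\begin{itemize}
\item[(a)] It is decidable whether $F$ is syntactically path-finite.
\item[(b)] If it is, then $F$ is path-finite w.r.t.\ all its models, and one can
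compute $d$ such that $\sm[F]$ is equivalent to $F\land\RF_d$.
\item[(c)] Every sentence satisfying the hypothesis of Proposition~\ref{prop:lm}
is syntactically path-finite.
\end{itemize}
\end{theorem}

The next two examples show that the inclusion in (c) is strict, and that loop
formulas cannot replace $\RF_d$. When testing a program we may ignore the outer
conjunctions and universal quantifiers. A path of either kind that reaches them
can only ascend, so it is finite.

\begin{example}
Consider $\Pi_1$ from the introduction. Inside the rules, a path of either kind
never changes the value of $g$. For this value, only finitely many ground atoms
and instances carry no value of $x$, and the path must pass through one of them
to change the value of $x$. Only finitely many carry any given value of $x$. So
$\Pi_1$ is syntactically path-finite.

If a model has a plan $g$ that is offered but not sponsored, then the true ground
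atoms about $g$ form a nonempty unfounded set. So no stable model has such a plan.
Now take a model with no sponsors and one offered plan, which has infinitely many
members, all with full coverage only. Let no other atoms be true. By the first and
third rules, its only nonempty unfounded set is $\At(I)$, which is infinite. This
model satisfies all loop formulas and is not stable.
\end{example}

\begin{example}
The program
\[
p(x,y)\lor p(y,x)\ar x\ne y,\qquad q\ar p(x,y)\land p(y,x),\qquad
p(x,y)\ar q\land x\ne y
\]
is syntactically path-finite by the same argument, with the set $\{x,y\}$ in the
role of $x$. Let $I$ be infinite, with $q$ true and $p$ interpreted as inequality.
The nonempty unfounded sets are those consisting of $q$ and exactly one of
$p(\xi,\eta)$, $p(\eta,\xi)$ for each pair $\xi\ne\eta$. None of them is first-order
definable with parameters, because exchanging two elements that are not parameters
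is an automorphism. So even loop formulas for all definable sets, finite or
infinite, would fail to exclude $I$.
\end{example}

\begin{example}
Condition (P2) cannot be dropped. With $e$ extensional, consider the familiar
saturation program
\[
\begin{array}{c}
r(x)\lor b(x),\qquad r(x)\ar q,\qquad b(x)\ar q,\\[2pt]
q\ar e(x,y)\land r(x)\land r(y),\qquad q\ar e(x,y)\land b(x)\land b(y).
\end{array}
\]
It satisfies (P1), since every second ground atom on a walk is $q$. An
interpretation with all atoms true is stable iff the graph $e$ is not
2-colorable, which is not a first-order property. Deleting the first rule gives a
syntactically path-finite program (Lemma~\ref{lem:nd} below) with the same
dependency graph. So the dependency graph alone cannot separate the two programs.
\end{example}

\subsection{Nondisjunctive Programs with Explicit Quantifiers}

By a \emph{nondisjunctive program} we mean here a finite set of function-free rules
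$A\ar B$, where $A$ is an atom or $\bot$, and $B$ is built from atoms and negative
formulas with $\land,\lor,\forall,\exists$. These are extended programs in the
sense of \cite{lee08}.

\begin{lemma}\label{lem:nd}
For a nondisjunctive program, (P1) implies (P2) in every frame.
\end{lemma}

\begin{proof}
An alternating path goes from a ground atom to a negated instance of a head. From
there it goes either to the negated rule instance, after which it only ascends, or
to the body. From the body it descends to an unnegated ground atom. Given an
infinite alternating path, drop the signs and insert the rule instance between
each head and body. The inserted instances are distinct because their heads are.
The result is an infinite path in the support graph.
\end{proof}

For instance, $p(x)\ar\exists y\,p(y)$ is syntactically path-finite, because its
body has only one instance. This rule is a rewriting of Example~3 of \cite{lee08},
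which has no finite complete set of loops.

A \emph{part} of a body is an occurrence of a subformula that does not lie properly
inside a negative subformula of that body. The \emph{guarded form} $F^g$ of a
nondisjunctive program $F$ is obtained by replacing each part $X$ with
\[
(X\land e_X(\mathbf z))\lor f_X(\mathbf z).
\]
Here $e_X$ and $f_X$ are new extensional predicates, and $\mathbf z$ lists the
variables that are free in $X$ or in the formula immediately containing $X$.

\begin{theorem}\label{thm:opt}
For any nondisjunctive program $F$, the following are equivalent:
\begin{itemize}
\item[(a)] $F$ is syntactically path-finite;
\item[(b)] $\sm[F^g]$ is equivalent to a first-order sentence;
\item[(c)] $\sm[F^g]$ is equivalent to a first-order sentence on finite
interpretations.
\end{itemize}
\end{theorem}

Thus, among sufficient conditions for first-order definability that are preserved
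in passing from $F$ to $F^g$, ours covers the largest class of nondisjunctive
programs. This remains so if only finite interpretations matter.

\subsection{A Necessary and Sufficient Condition}

The examples show that loop formulas may fail to describe $\sm[F]$ even when some
first-order sentence does. This cannot happen with global refutation formulas.

\begin{theorem}\label{thm:exact}
For any sentence $F$ and any set $T$ of sentences, the following are equivalent:
\begin{itemize}
\item[(a)] there is a set $\Theta$ of first-order sentences such that a model of $T$
satisfies $\sm[F]$ iff it satisfies $\Theta$;
\item[(b)] $T\models\sm[F]\leftrightarrow F\land\GRF_d$ for some $d$.
\end{itemize}
\end{theorem}

This is a counterpart, for arbitrary sentences, of the boundedness theorems of
\cite{zho17,zha13}. In particular it covers disjunctive programs with default
negation, for which \cite{zha13} gives a sufficient condition. The method of proof
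is classical. It goes back to the game formulas of Svenonius \cite{sve65} and to
the treatment of bounded inductions by Barwise and Moschovakis \cite{bar78}.

\section{Conclusion}

We have obtained the following results.
\begin{itemize}
\item $\sm[F]$ has a first-order equivalent whenever $F$ is path-finite w.r.t.\ all
its models. This strictly extends the classes obtained by Lee and Meng from finite
complete sets of loops and from boundedness.
\item For sentences with function-free atoms, the condition has a decidable
syntactic version with a computable translation. For nondisjunctive programs, this
version characterizes first-order definability of the guarded form.
\item Global refutation formulas describe the stable models of every sentence whose
stable models are first-order definable.
\end{itemize}

Several ingredients of the support graph have precedents. Rule bodies appear as
vertices in the body-head graphs used in \cite{geb05}. Dependencies are restricted
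to rule instances with true bodies in \cite{lif13,fan22}. Loop-separable programs
\cite{che11} already exploit the limited sharing of variables along a recursion,
for nondisjunctive programs on finite structures; we do not claim a formal
inclusion of that class in ours.

We have not proved an analogue of Theorem~\ref{thm:opt} for disjunctive programs.
Nor have we tried to make refutation formulas small, and their behavior in theorem
provers remains to be tested.

\begin{thebibliography}{99}

\bibitem{bar78} J.~Barwise and Y.~Moschovakis. Global inductive definability.
\emph{Journal of Symbolic Logic} 43, 1978.

\bibitem{che06} Y.~Chen, F.~Lin, Y.~Wang and M.~Zhang. First-order loop formulas for
normal logic programs. In \emph{Proc.\ KR}, 2006.

\bibitem{che11} Y.~Chen, F.~Lin, Y.~Zhang and Y.~Zhou. Loop-separable programs and
their first-order definability. \emph{Artificial Intelligence} 175:890--913, 2011.

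\bibitem{fan22} J.~Fandinno, V.~Lifschitz and N.~Temple. Verification of locally
tight programs. arXiv:2204.10789.

\bibitem{fer06} P.~Ferraris, J.~Lee and V.~Lifschitz. A generalization of the
Lin-Zhao theorem. \emph{Annals of Mathematics and Artificial Intelligence} 47, 2006.

\bibitem{fer11} P.~Ferraris, J.~Lee and V.~Lifschitz. Stable models and
circumscription. \emph{Artificial Intelligence} 175:236--263, 2011.

\bibitem{geb05} M.~Gebser and T.~Schaub. Loops: relevant or redundant? In
\emph{Proc.\ LPNMR}, 2005.

\bibitem{kam94} M.~Kaminski and N.~Francez. Finite-memory automata.
\emph{Theoretical Computer Science} 134, 1994.

\bibitem{lee03} J.~Lee and V.~Lifschitz. Loop formulas for disjunctive logic
programs. In \emph{Proc.\ ICLP}, 2003.

\bibitem{lee08} J.~Lee and Y.~Meng. On loop formulas with variables. In
\emph{Proc.\ KR}, 2008. arXiv:2307.10226.

\bibitem{lee11} J.~Lee and Y.~Meng. First-order stable model semantics and
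first-order loop formulas. \emph{Journal of Artificial Intelligence Research}
42:125--180, 2011.

\bibitem{let94} R.~Letz, K.~Mayr and C.~Goller. Controlled integration of the cut
rule into connection tableau calculi. \emph{Journal of Automated Reasoning} 13, 1994.

\bibitem{lib04} L.~Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{lif13} V.~Lifschitz and F.~Yang. Lloyd-Topor completion and general stable
models. \emph{Theory and Practice of Logic Programming} 13, 2013. Cited from
arXiv:1301.1394.

\bibitem{lin04} F.~Lin and Y.~Zhao. ASSAT: computing answer sets of a logic program
by SAT solvers. \emph{Artificial Intelligence} 157:115--137, 2004.

\bibitem{pla19} D.~Plaisted. Properties and extensions of alternating path
relevance~I. arXiv:1905.08842.

\bibitem{pla86} D.~Plaisted and S.~Greenbaum. A structure-preserving clause form
translation. \emph{Journal of Symbolic Computation} 2, 1986.

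\bibitem{sve65} L.~Svenonius. On the denumerable models of theories with extra
predicates. In \emph{The Theory of Models}. North-Holland, 1965.

\bibitem{van99} A.~Van Gelder. Autarky pruning in propositional model elimination
reduces failure redundancy. \emph{Journal of Automated Reasoning} 23, 1999.

\bibitem{zha13} H.~Zhang and Y.~Zhang. First-order expressibility and boundedness of
disjunctive logic programs. In \emph{Proc.\ IJCAI}, pages 1198--1204, 2013.

\bibitem{zho17} Y.~Zhou and Y.~Zhang. A progression semantics for first-order logic
programs. \emph{Artificial Intelligence} 250, 2017.

\end{thebibliography}

\appendix

\section{Appendix. Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:dec}}

We use an abstraction by equality types, as is usual for register automata
\cite{kam94}. Consider labelled tuples over a frame, with finitely many labels,
each of a fixed arity. Suppose that a set of initial tuples and an edge relation
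are given by first-order formulas that use only equality and finitely many
constants. Call a walk from an initial tuple \emph{proper} if no two of its members
have the same entries and the same label up to sign.

\begin{lemma}\label{lem:aut}
Given these formulas and the equalities among the constants, one can decide whether
an infinite proper walk exists. If none exists, one can compute a bound on the
length of proper walks. Neither answer depends otherwise on the frame.
\end{lemma}

\begin{proof}
The \emph{type} of a labelled tuple, or of a pair of them, records the labels and
all equalities among the entries and the constants. There are finitely many types.
The theory of infinite sets has effective quantifier elimination, so the type
effectively determines whether a tuple is initial and whether a pair is an edge.

The \emph{trace} of a walk $v_0,v_1,\dots$ is the word formed by the types of the
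pairs $(v_{i-1},v_i)$. In a trace, every letter is the type of an edge, the first
letter begins with an initial type, and consecutive letters agree on the type of
their shared member. Conversely, every finite or infinite word with these
properties has a \emph{free realization}: use new elements for the entries of $v_i$
that are not required to equal a constant or an entry of $v_{i-1}$.

Entries that are equal in the free realization are equal in every walk with the
same trace. Hence a word is the trace of a proper walk iff it is a trace and its
free realization is proper. In the free realization, an element other than a
constant never returns once it has been dropped. So a nondeterministic finite
automaton can detect a repetition. It guesses $i$ and stores the label of $v_i$.
For each entry of $v_i$, it keeps track of a constant or a position of the current
tuple that holds this entry. It accepts if $v_i$ recurs, up to sign.

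The traces of finite proper walks therefore form a prefix-closed regular language,
for which we can construct an automaton. If this language is finite, its longest
word gives the bound. If it is infinite, K\"onig's lemma gives an infinite word all
of whose prefixes belong to it. The free realization of that word is an infinite
proper walk.
\end{proof}

(a) There are finitely many patterns of equalities among the object constants of
$F$. For each, the support graph of a frame is definable from equality and the
constants, so Lemma~\ref{lem:aut} decides (P1). If (P1) holds in all cases, we
obtain a bound $d_1$, and the component of $a$ is the definable set $S_{d_1}(a)$.
Now name the arguments of $a$ by new constants. For each predicate and each pattern
of equalities, apply Lemma~\ref{lem:aut} to the literals of $\Cs(S_{d_1}(a))$. The
initial literal is $a$, and there is an edge from $l$ to $l'$ if some clause contains
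$l'$ and the complement of $l$. This decides (P2). If both conditions hold, we also
obtain a bound $d$ for paths of both kinds in all frames.

(b) Given a model $I$ of $F$, enlarge its universe to a frame, keeping the values of
the object constants. Let $S\subseteq\At(I)$ and $S\subseteq S'$. By induction, an
instance exposed to $S$ in $I$ is exposed to $S'$ in the frame. So an instance that
is $S$-active in $I$ is $S'$-active in the frame. Hence the support graph of $I$ is a
subgraph of that of the frame, and each component $S$ of $I$ lies in a component
$S'$ of the frame. Moreover, each clause of $\Cs(S)$ is a subset of a clause of
$\Cs(S')$. So paths of both kinds in $I$ are paths of the same kinds in the frame.
Theorem~\ref{thm:main} applies with $T=\emptyset$ and the bound $d$ from (a).

(c) Make a frame into an interpretation in which all ground atoms are true. By
Proposition~\ref{prop:lm}, $F$ is bounded w.r.t.\ this interpretation. Instances of
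negative formulas are not exposed in a frame either, so the proof of
Proposition~\ref{prop:bounded} gives (P1) and (P2) in the frame. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

(a)$\Rightarrow$(b). The guards do not change the free variables of the original
subformulas. So in a frame the support graph of $F^g$ is obtained from that of $F$
by subdividing the edges (s3), and it satisfies (P1). Since $F^g$ is nondisjunctive,
Lemma~\ref{lem:nd} and Theorem~\ref{thm:dec}(b) apply.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Suppose that (a) fails. By Lemma~\ref{lem:nd}, the support graph
of $F$ in some frame has an infinite path. We extract a piece of this path, glue
copies of the piece into cycles, and use the guards to switch off everything else.

\medskip\noindent\emph{The piece.}
Replace the path with the free realization of its trace. Let $P$ consist of the
values of the constants and the elements that occur in infinitely many vertices of
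the path. A nonconstant element of $P$ occurs in all vertices from some point on, so
$P$ is finite. Call a walk $v_0,\dots,v_m$ with $m\ge1$ a \emph{link} if
\begin{itemize}
\item each $v_i$ has an entry outside $P$, and
\item $v_0$ and $v_m$ have the same type when the members of $P$ are regarded as
constants, and they share no entry outside $P$.
\end{itemize}
A link exists. Indeed, only finitely many vertices have all their entries in $P$,
there are finitely many types over $P$, and each element outside $P$ occurs only
finitely often on the path. Fix a shortest link $v_0,\dots,v_m$. Its vertices are
distinct, since otherwise a cycle could be cut out.

\medskip\noindent\emph{The cycles.}
Let $E$ be the set of elements outside $P$ that occur in the link but not in $v_m$.
Let $E_0\subseteq E$ be the set of those that occur in $v_0$. Let $V$ be a finite set
with a distinguished element $x_0$ and a permutation $s$ all of whose cycles have
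length at least $3$. For $x\in V$, define an injection $h_x$ into $P\cup(E\times V)$
as follows. It fixes $P$ and sends each $\xi\in E$ to $(\xi,x)$. It sends an entry of
$v_m$ outside $P$ to $(\xi,s(x))$, where $\xi$ is the entry of $v_0$ in the same
position. Then $h_x$ preserves the child relation and denotation, and
$h_x(v_m)=h_{s(x)}(v_0)$.

We claim that the vertices $h_x(v_i)$, for $x\in V$ and $0\le i<m$, are pairwise
distinct. For a fixed $x$ this is clear. Suppose $h_x(v_i)=h_y(v_j)$ with $x\ne y$.
The images of $h_x$ and $h_y$ then meet outside $P$, so by symmetry we may assume
$y=s(x)$. Since $s(y)\ne x$, they meet outside $P$ exactly in $E_0\times\{y\}$. Thus,
outside $P$, the entries of $v_i$ occur in $v_m$ and those of $v_j$ occur in $v_0$.
So $v_i$ and $v_j$ share no entry outside $P$, and in particular $i\ne j$. They also
have the same type over $P$. The segment between them is therefore a shorter link,
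which is a contradiction.

Let $W$ be the set of these vertices, and call $h_x(v_{i+1})$ the \emph{successor} of
$h_x(v_i)$. Then $W$ is a disjoint union of cycles, one for each cycle of $s$. By
($\star$), each of them contains a ground atom. From a ground atom it passes through
a head, a rule instance and a descending chain of parts of the body to the next
ground atom. Fix $r<m$ such that $v_r$ is a rule instance.

\medskip\noindent\emph{The interpretation.}
Let $I$ have universe $P\cup(E\times V)$, with the object constants interpreted as in
the frame. Its true ground atoms are those in $W$, and the extensional predicates of
$F$ are empty. Consider an instance $Y$ and a child $X$ of $Y$ that is an instance of
a part. Such pairs correspond one-to-one to the argument tuples of the guards of that
part. So, independently for each pair, we can make the guarded formula behave as $X$
(only $e_X$ true), as $\top$ ($f_X$ true), or as $\bot$ (both false). This holds for
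truth and for survival alike. We choose
\begin{itemize}
\item $X$, if $Y\in W$ and $X$ is its successor;
\item $\top$, if $Y\in W$ is a $\land$- or $\forall$-instance and $X$ is another child;
\item $\bot$ in all other cases.
\end{itemize}
There is one exception: for the body of the rule instance $h_{x_0}(v_r)$ we choose
$\top$.

Rule instances outside $W$ now have false bodies. The instance $h_{x_0}(v_r)$ acts as a
fact. Every other rule instance in $W$ acts as a rule $a\ar b$, where $a$ and $b$ are
the ground atoms before and after it on its cycle. So $I\models F^g$. A subset of
$\At(I)$ is unfounded iff it omits the fact and is closed under passing to the next
ground atom. Hence $I$ is a stable model of $F^g$ iff $s$ has only one cycle.

The structure $I$ is obtained from $(V,s,x_0)$ by a fixed first-order interpretation,
which uses one copy of $V$ for each member of $E$ and one copy of $x_0$ for each member
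of $P$. So (c) would yield a first-order sentence that, for all $n\ge3$, distinguishes
one cycle of length $2n$ from two cycles of length $n$, with one point marked in each
structure. By Hanf locality \cite[Chapter~4]{lib04} there is no such sentence. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Clearly (b) implies (a). Assume (a), and suppose that (b) fails. In this proof,
refutations in a model $I$ refer to $\Cs(\At(I))$.

By Lemma~\ref{lem:clauses}(c), $F\land\GRF_d$ entails $\sm[F]$. So for each $d$ there
is a model of $T\cup\Theta$ with a true ground atom that is not $d$-refuted. The same
predicate occurs in this way for infinitely many $d$, and hence for all $d$. Call a
finite sequence of literals \emph{unrefuted} if it is not $d$-refuted for any $d$. By
compactness, some model $M$ of $T\cup\Theta$ has an unrefuted atom $a\in\At(M)$. Passing
to an elementary extension, we may assume that $M$ is $\omega$-saturated.

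Let $\pi$ be unrefuted and let $C$ be a clause of $\Cs(\At(M))$. For each $d$ there is
$l\in C$ such that $\pi l$ is not $d$-refuted. One label serves for infinitely many $d$,
and hence for all $d$. These are first-order conditions on the tuple of $l$, with
finitely many parameters. By saturation there is $l\in C$ such that $\pi l$ is
unrefuted.

We construct countable elementary substructures $J_0\subseteq J_1\subseteq\cdots$ of $M$
and unrefuted sequences $\pi_0,\pi_1,\dots$ such that the entries of $\pi_n$ lie in $J_n$.
Let $\pi_0$ consist of $a$. At step $n$, take a clause $C$ named by a tuple from $J_n$, if
there is one. Extend $\pi_n$ by a literal of $C$ to an unrefuted sequence $\pi_{n+1}$, and
choose $J_{n+1}$ containing its entries. Each $J_n$ names countably many clauses. So by
dovetailing we can ensure that every clause named in $J=\bigcup_nJ_n$ is taken at some
step.

The structure $J$ is an elementary substructure of $M$. Hence the clauses of
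$\Cs(\At(J))$ are the clauses of $\Cs(\At(M))$ named in $J$, restricted to the literals
with entries in $J$. The literals of the sequences $\pi_n$ form a consistent set that
contains $a$ and meets each of these clauses. Extend this set to a truth assignment. By
Lemma~\ref{lem:clauses}(c), $J$ has an unfounded set containing $a$, so $J$ is not stable.
But $J$ is a model of $T\cup\Theta$, which contradicts (a). \qed

\end{document}
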